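\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\ri}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}

\title{Deep Neural Networks Can Outperform Every Kernel up to Width $n^2$}
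\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At infinite width, gradient flow on a deep network in the neural tangent parametrization is kernel regression. Networks of finite width often predict better than this limit. Huang and Yau attributed the gap to the motion of the neural tangent kernel (NTK), and introduced the neural tangent hierarchy (NTH) to describe that motion. Their work leaves three questions: whether the gap occurs in this model, how wide a network can be and still show it, and whether the hierarchy detects it.

We answer them for inputs of polylogarithmic norm. For every fixed depth and all widths $m\le n^{2-\eps}$, where $n\le{\rm poly}(m)$ is the sample size, we construct a regression problem with Gaussian inputs and a one-neuron target. A fully-connected sine network with Gaussian initialization learns it by plain gradient flow on all layers. Every kernel method with polynomially many samples has trivial test error on it, and so does the NTH truncated at any fixed order. At widths just below $n^2$, the network centered at its initial output keeps this advantage down to zero training loss, although no entry of its NTK moves by more than $m^{-1/5}$. At widths $m\ge n^{2+\eps}$ a well-conditioned network predicts like its initial NTK, so the exponent $2$ is sharp.
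\end{abstract}

\section{Introduction}

A very wide neural network trained by gradient descent behaves like a kernel method \cite{JGH}. This explains why its training loss goes to zero. It does not explain why networks predict as well as they do, since in experiments networks of finite width outperform the limiting kernel \cite{Arora}. Huang and Yau \cite{HY} suggested that this performance gap comes from the motion of the kernel at finite width, and built an expansion in the inverse width to study it. \emph{Can finite width alone make a deep network better than a kernel method, and if so, how wide can the network be?}

We use the model of \cite{HY}. It has $H\ge1$ hidden layers of width $m$, input $x^{(0)}=x\in\bR^d$, and
\begin{equation}\label{e:net}
x^{(\ell)}=\frac1{\sqrt m}\sigma(W^{(\ell)}x^{(\ell-1)}),\quad 1\le\ell\le H,\qquad f(x,\theta)=a^\top x^{(H)}.
\end{equation}
The vector $\theta$ collects $W^{(1)},\dots,W^{(H)},a$. Its initial value $\theta_0$ has independent standard Gaussian entries. We write $f_0=f(\cdot,\theta_0)$ for the initial output and $F_\theta=f(\cdot,\theta)-f_0$ for the learned function. Given samples $(x_\al,y_\al)_{\al\le n}$, all layers are trained at the same rate:
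\begin{equation}\label{e:gf}
\del_t\theta_t=-\nabla L(\theta_t),\qquad L(\theta)=\frac1{2n}\sum_{\al=1}^n\big(F_\theta(x_\al)+\chi f_0(x_\al)-y_\al\big)^2,\qquad \chi\in\{0,1\}.
\end{equation}
The choice $\chi=1$ is the loss of \cite{HY}. The choice $\chi=0$ is the \emph{centered} network \cite{COB}, whose infinite width limit is exactly kernel regression. We put $F_t=F_{\theta_t}$, and $r_t=F_t+\chi f_0-y$ is the residual.

\subsection{Neural Tangent Kernel}

Set $K^{(1)}=f$ and $K^{(j+1)}(x_1,\dots,x_j,x')=\nabla_\theta K^{(j)}(x_1,\dots,x_j)\cdot\nabla_\theta f(x')$, and let a subscript $t$ denote evaluation at $\theta_t$. Then $K_t^{(2)}$ is the NTK, and the chain rule gives the NTH of \cite{HY}:
\begin{equation}\label{e:nth}
\del_tK_t^{(j)}(x,x_{\al_2},\dots,x_{\al_j})=-\frac1n\sum_{\beta=1}^nK_t^{(j+1)}(x,x_{\al_2},\dots,x_{\al_j},x_\beta)\,r_t(x_\beta),\qquad j\ge1.
\end{equation}
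The \emph{truncated NTH} of order $p$ freezes $K^{(p)}$ at its initial value and solves the remaining equations. For $p=2$ this is kernel regression with $K_0^{(2)}$, whose learned function we call $F_t^{\rm lin}$. For bounded inputs, the estimates of \cite{HY} extend at most to time $m^{p/(2p+2)}$, which approaches $\sqrt m$ as $p$ grows. We study what happens just after time $\sqrt m$.

\subsection{Contribution}

\begin{itemize}
\item We prove that the performance gap occurs for \eqref{e:net}--\eqref{e:gf} at every depth. On an explicit problem, the test error of the network tends to zero with $n={\rm poly}(d)$ samples. No kernel method with polynomially many samples does asymptotically better than the zero predictor.
\item We find the critical width. The gap can occur whenever $m\le n^{2-\eps}$, and it cannot occur for a well-conditioned NTK when $m\ge n^{2+\eps}$.
\item We show that this gap is not perturbative. The truncated NTH of any fixed order has trivial test error on the same problem, and so does every fixed-order Taylor expansion of the network.
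\item The main tool is a reduction of the deep network that stays valid after linearization fails (Proposition \ref{p:red}). In a ball of radius polynomially larger than $m^{1/4}$, the network is, up to a negligible error, the sum of a small two-layer network and a linear model in the orthogonal directions.
\end{itemize}

\subsection{Notations}

All limits are $m\to\infty$, with $n,d\le{\rm poly}(m)$. Constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, may depend on $H$, $\eps$, $\sigma$ and the degrees of these polynomials. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-C})$ for every $C$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le m^{\kappa}Y$ w.o.p.\ for every $\kappa>0$. In the proofs, bounds on random quantities are understood to hold w.o.p.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\circ$ for the entrywise product. If $P$ is the law of the inputs, $\|\cdot\|_P$ is the norm of $L^2(P)$. The empirical mean, norm and inner product are $\bE_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. The Jacobian $J_\theta u=\nabla_\theta f(\cdot,\theta)\cdot u$ takes values in the space with norm $\|\cdot\|_n$, and $J_0=J_{\theta_0}$. The $n\times n$ matrix of the NTK on the training inputs is $K_\theta$, and $K_t=K_{\theta_t}$. The prefix $\Delta$ denotes the change of a quantity from its value at $\theta_0$.

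\subsection{Related Work}

The linearization of wide networks is studied in \cite{JGH,Lee,Arora,COB,LZB}, and convergence at moderate width in \cite{OS,BAM}. Boix-Adser\`a and Littwin \cite{BL} show that the NTK approximation holds up to a time proportional to the output scale, which is $\sqrt m$ here. They prove tightness with a one-parameter quadratic model, and ask how the dynamics behave just beyond that time. Corrections in powers of the inverse width are developed in \cite{HY,DG,HN}, and Taylor models in \cite{BaiLee,Taylor}. The catapult effect \cite{catapult} is a different phenomenon outside these expansions, caused by large step sizes.

That a single neuron can be hard for kernels was shown in \cite{YS,GMMM}. Our lower bound is a dimension argument of the kind used in \cite{Barron,YS,KMS}. Most proofs that networks beat kernels train the layers separately or otherwise modify the algorithm, both for two layers \cite{DLS,ABM} and for more \cite{AL,NDL,Daniely}. The closest results without such stages are those of Mahankali et al.\ \cite{Mahankali} and Glasgow \cite{Glasgow}. They treat two-layer networks in the mean field scaling or with small initialization, and the separations are polynomial. Montanari and Urbani \cite{MU} study two-layer networks at the NTK scale with methods from physics. We know of no earlier separation for \eqref{e:gf} at arbitrary depth and at widths polynomially larger than $n$.

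The idea that a few well-initialized neurons can drive learning is familiar from the lottery ticket hypothesis \cite{FC}, and was analyzed for sparse parities in \cite{Edelman}. Networks with sine activation and a high-frequency first layer are used in practice \cite{SIREN}.

\section{Main results}

Fix $0<\eps\le10^{-4}$. We measure all scales in powers of $Q$, where
\begin{equation}\label{e:scales}
Q=m^{\eps/100},\qquad n_0=\lceil m^{1/2+\eps}\rceil=\lceil\sqrt m\,Q^{100}\rceil,\qquad T=\sqrt m\,Q^{40}.
\end{equation}

\begin{assumption}\label{a:sigma}
The activation function is $\sigma=\sin$.
\end{assumption}

\begin{assumption}\label{a:data}
Let $d_1=\lceil\ln m/\ln\ln m\rceil$, $d_2=\lceil Q\rceil$ and $d=d_1+d_2$, and split vectors accordingly as $x=(x',x'')$. The $n\ge n_0$ inputs are independent with law $P=\mathcal N(0,\Sigma)$, where
\[
\Sigma=\diag\Big(s^2I_{d_1},\frac{\tau^2}{d_2}I_{d_2}\Big),\qquad s^{d_1}=\sqrt m\,Q^{39},\qquad \tau^2=64\ln Q.
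\]
Write $|z|_\Sigma^2=z^\top\Sigma z$, and likewise for each block. The labels are $y_\al=y(x_\al)$, where
\[
y(x)=\sin(\omega\cdot x),\qquad |\omega'|=1,\qquad |\omega''|_\Sigma^2=\gamma^2:=2\ln Q.
\]
\end{assumption}

Thus $\sqrt{\ln m}\ll s\le\ln m$ and $\bE|x|^2\le(\ln m)^3$. The inputs have polylogarithmic norm, whereas in \cite{HY} they are bounded. The zero predictor has test error $\|y\|_P^2=1/2-o(1)$.

\begin{theorem}\label{t:learn}
Under Assumptions \ref{a:sigma} and \ref{a:data}, for every depth $H\ge1$ and every admissible $\omega$, the following holds with overwhelming probability.
\begin{enumerate}[{\rm (i)}]
\item For either value of $\chi$, we have $\|F_T-y\|_P^2\le m^{-\eps/200}$.
\item If $\chi=0$ and $n\le2n_0$, then $L(\theta_t)\le e^{-ct/n}$, the weights converge, and
\[
\sup_{T\le t\le\infty}\|F_t-y\|_P^2\le m^{-\eps/200}.
\]
Moreover $\|K_0\|\prec1$, and for all $t$ we have $\la_{\min}(K_t)\ge c$ and $\max_{\al,\beta}|(K_t-K_0)_{\al\beta}|\le m^{-1/5}$.
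\end{enumerate}
\end{theorem}

Since $\eps$ is arbitrarily small, part (i) covers all $m\le n^{2-\eps'}$ with $n\le{\rm poly}(m)$, for any $\eps'>0$. In part (ii) the width is at least $n^{2-4\eps}$. There the network shows the usual signs of the kernel regime: its initial NTK is well conditioned, the entries of the NTK barely move, and the loss decays exponentially. Yet no kernel predicts as it does.

\begin{theorem}\label{t:lower}
Under Assumption \ref{a:data}, fix $\omega'$ and draw $\omega''$ uniformly from its sphere. Let $\cU$ be a subspace of $L^2(P)$, possibly random but independent of $\omega$, with $\dim\cU\le Q^{(\ln Q)/4}$. Then with probability $1-o(1)$,
\[
\inf_{g\in\cU}\|g-y\|_P^2\ge\frac12-o(1).
\]
\end{theorem}

The permitted dimension exceeds every power of $m$. This has the following consequence.

\begin{corollary}\label{c:nth}
Under Assumptions \ref{a:sigma} and \ref{a:data}, with $\omega$ drawn as in Theorem \ref{t:lower}, the function learned by each of the following methods has test error at least $1/2-o(1)$ with probability $1-o(1)$:
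\begin{enumerate}[{\rm (i)}]
\item any kernel method whose kernel does not depend on the labels, with any regularization and ${\rm poly}(m)$ samples;
\item the truncated NTH of any order $p\le c\ln m$, at all times at which it is defined;
\item the Taylor expansion of $f$ around $\theta_0$ of any order $p\le c\ln m$, however it is trained.
\end{enumerate}
\end{corollary}

The next theorem is the converse. It concerns general smooth activations and general data. Its proof uses known ideas \cite{COB,LZB,BL}, and we include it to locate the threshold.

\begin{theorem}\label{t:wide}
Let $\sigma\in C^2$ have bounded first and second derivatives. Let the inputs be independent with any law $P$ such that $|x|\prec1$ and $\bE|x|^4\le{\rm poly}(m)$, and let $|y_\al|\prec1$. If $m\ge n^{2+\eps}$, then on the event $\la_{\min}(K_0)\ge c$,
\[
\sup_{t\ge0}\|F_t-F_t^{\rm lin}\|_P\prec\frac n{\sqrt m}.
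\]
\end{theorem}

On our problem, therefore, widening the network destroys its ability to learn. The time $T$ is also essentially the earliest possible.

\begin{corollary}\label{c:sharp}
In the setting of Corollary \ref{c:nth} with $n=n_0$, the following statements hold with probability $1-o(1)$.
\begin{enumerate}[{\rm (i)}]
\item A network of width $m'\in[n^{2+\eps},n^C]$ trained on the same data has $\|F_t-y\|_P^2\ge1/2-o(1)$ for all $t$.
\item The network of width $m$ has $\|F_t-y\|_P^2\ge1/2-o(1)$ for all $t\le m^{1/2-\eps}$.
\end{enumerate}
\end{corollary}

\section{Technique overview}\label{s:overview}

Put $V_\ell=W^{(\ell)}/\sqrt m$ for $2\le\ell\le H$ and $V_{H+1}=a^\top/\sqrt m$. The forward and backward passes are
\begin{gather*}
h_1=W^{(1)}x,\qquad \phi_\ell=\sigma(h_\ell),\qquad h_{\ell+1}=V_{\ell+1}\phi_\ell,\qquad f=h_{H+1},\\
D_\ell=\diag\sigma'(h_\ell),\qquad \delta_{H+1}=1,\qquad g_\ell=V_{\ell+1}^\top\delta_{\ell+1},\qquad \delta_\ell=D_\ell g_\ell .
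\end{gather*}
These symbols refer to $\theta_0$ unless they carry a superscript $\theta$. A second subscript $\al$ indicates the input $x_\al$. The rows of $W^{(1)}$ are $w_1,\dots,w_m$, and we call them neurons.

We first attach an output weight to each neuron. Let $q_1=1/2$ and $\kappa_1=1$. For $\ell\ge2$ let $q_\ell=(1-e^{-2q_{\ell-1}})/2$ and $\kappa_\ell=e^{-q_{\ell-1}/2}$, which are the typical means of $\sin^2h_\ell$ and $\cos h_\ell$. Replacing $D_\ell$ by $\kappa_\ell$ gives quantities that do not depend on the input:
\[
\bar B_1=I,\qquad \bar B_\ell=\kappa_\ell V_\ell\bar B_{\ell-1},\qquad \bar\delta_{H+1}=1,\qquad\bar\delta_\ell=\kappa_\ell V_{\ell+1}^\top\bar\delta_{\ell+1}.
\]
With $c_\ell=\kappa_1^2\cdots\kappa_\ell^2$ and $\nu=\sqrt{Hc_H/m}$, the \emph{effective output weights} are
\begin{equation}\label{e:b}
b^\theta=\frac1\nu\Big(\bar\delta_1+\sum_{\ell=1}^H\bar B_\ell^\top\,\Delta V_{\ell+1}^\top\,\bar\delta_{\ell+1}\Big)\in\bR^m.
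\end{equation}
For $H=1$ they are the entries of $a$. For a set $A$ of neurons, let $\vartheta=(b_j^\theta,w_j^\theta)_{j\in A}$ and
\begin{equation}\label{e:G}
G_A(\vartheta)=\nu\sum_{j\in A}b_j^\theta\sin(w_j^\theta\cdot x).
\end{equation}
The map $\theta\mapsto\vartheta$ is affine. We call its linear part $\Psi_A$, and we write $G_A'$ for the Jacobian of $G_A$.

The proof has two parts. The first, in Appendices \ref{s:init} and \ref{s:prior}, is static. Linearization has an error of order $|\Delta\theta|^2/\sqrt m$, so it is useless beyond radius $m^{1/4}$. We show that in a larger ball the only nonlinear terms that matter are those of $G_A$, where $A$ contains the neurons that have moved. The other terms need not be small at a given input. But at different inputs they involve almost orthogonal directions of parameter space, so no single $\theta$ makes them large at most inputs. Averaging over groups of $m^{1/10}$ inputs gains a fixed power of $m$.

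The second part, in Appendix \ref{s:dyn}, follows the two-layer network $G_A$. The correlation of a neuron $w$ with the target is about $\frac12e^{-|w-\omega|_\Sigma^2/2}$, or the negative of this with $-\omega$ in place of $\omega$. The block $x'$ hides the target from all but about $N=\sqrt m\,Q^{-39}$ neurons, and the block $x''$ makes it hard for kernels. Three time scales result.
\begin{enumerate}[(1)]
\item By time about $\sqrt m\,Q^{34}$, roughly $N$ neurons have travelled to $\omega$. The output has hardly changed.
\item At time about $m/N=\sqrt m\,Q^{39}$, the upper layers read these neurons out and fit the target.
\item Only at time about $n\ge\sqrt m\,Q^{100}$ would the initial kernel memorize the labels. By then almost nothing is left to memorize.
\end{enumerate}
In this picture the travelling neurons add only about $N/m$ to each entry of the NTK, but they add it coherently, and create an eigenvalue $nN/m\gg1$ along the labels. Travelling takes time at least $\sqrt m$ and must end before time $n$. This is the source of the threshold $m=n^2$.

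\section{Discussion and future directions}

We have shown that finite width alone can produce a performance gap, as suggested in \cite{HY}, and that in the worst case the gap closes at width $n^{2+o(1)}$. In our example the gap is created by a vanishing fraction of the neurons, and no fixed order of the NTH detects it. Several questions remain.

First, our problem is constructed for the purpose and depends on $m$, and the exponents are far from optimized. The proof uses the sine activation and inputs of growing norm. We do not know the critical width for bounded inputs with activations such as $\tanh$ or ReLU, and we make no claim that this mechanism causes the gap observed on images.

Second, we follow the flow to $t=\infty$ only for the centered network at widths just below $n^2$. At smaller widths, memorization carries the weights out of the ball in which our reduction is proved. Extending the reduction to radius $m^{1/2-\eps}$ would be a natural next step, as would a treatment of discrete time.

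\appendix

\section{Initial Estimates}\label{s:init}

We use Gaussian concentration for Lipschitz functions, the bound $\|V_\ell\|\le3$, and the following standard facts \cite{Tropp,Vershynin}. All dimensions are polynomial in $m$.
\begin{enumerate}[(F1)]
\item For positive semidefinite $M,M'$, we have $\|M\circ M'\|\le\|M\|\max_\al M'_{\al\al}$ and $\la_{\min}(M\circ M')\ge\la_{\min}(M)\min_\al M'_{\al\al}$.
\item If $z_i$ are independent vectors with $|z_i|^2\le\mu$, and $M=\sum\bE z_iz_i^\top$, then $\|\sum z_iz_i^\top-M\|\prec\sqrt{\mu\|M\|}+\mu$.
\item If $Z$ is a centered matrix with jointly Gaussian entries, and $\mu=\|\bE ZZ^\top\|+\|\bE Z^\top Z\|$, then $\bE\|Z\|\lesssim\sqrt{\mu\ln m}$ and $\|Z\|\prec\sqrt\mu$.
\item For a standard Gaussian vector $\xi$, we have $\xi^\top M\xi-\tr M\prec\|M\|_{\rm F}$.
\end{enumerate}

The first lemma is close to the Hessian bound of \cite{LZB}. It holds for all activations allowed in Theorem \ref{t:wide}. In Appendices \ref{s:init} and \ref{s:prior}, a dot denotes the derivative at $\theta$ in a direction $u=(U_1,\dots,U_{H+1})$, whose last component corresponds to $a^\top$.

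\begin{lemma}\label{l:crude}
We have the identity
\begin{equation}\label{e:id}
(\nabla f(x,\theta)-\nabla f(x,\theta_0))\cdot u=\sum_{\ell=1}^H\Big[g_\ell^\top\Delta D_\ell\,\dot h_\ell+\delta_{\ell+1}^\top\Delta V_{\ell+1}\dot\phi_\ell+\delta_{\ell+1}^\top\frac{U_{\ell+1}}{\sqrt m}\Delta\phi_\ell\Big].
\end{equation}
If $x$ is independent of $\theta_0$ and $|x|\prec1$, then $\|g_\ell\|_\infty\prec m^{-1/2}$, and uniformly in $u$ and $|\Delta\theta|\le\sqrt m$,
\begin{equation}\label{e:crude}
|\dot h_\ell|\prec|u|,\quad|\Delta h_\ell|\prec|\Delta\theta|,\quad|\nabla f(x,\theta)|\prec1,\quad|\nabla f(x,\theta)-\nabla f(x,\theta_0)|\prec\frac{|\Delta\theta|}{\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot h_1=U_1x$ and
\begin{equation}\label{e:hdot}
\dot h_{\ell+1}=V^\theta_{\ell+1}D^\theta_\ell\dot h_\ell+U_{\ell+1}\phi^\theta_\ell/\sqrt m.
\end{equation}
So $\delta_{\ell+1}^\top\dot h_{\ell+1}-\delta_\ell^\top\dot h_\ell$ equals the bracket in \eqref{e:id} plus $\delta_{\ell+1}^\top U_{\ell+1}\phi_\ell/\sqrt m$. Summing over $\ell$ gives \eqref{e:id}. Each entry of $g_\ell$ has the form $a\cdot v/\sqrt m$, where $v$ is independent of $a$ and $|v|\lesssim1$. This bounds $\|g_\ell\|_\infty$. Since $\|V_\ell^\theta\|\lesssim1$ and $|\phi_\ell^\theta|\prec\sqrt m$, the recursion \eqref{e:hdot} gives the first three bounds in \eqref{e:crude}. The last follows from \eqref{e:id}.
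\end{proof}

From here to the end of Appendix \ref{s:dyn}, Assumptions \ref{a:sigma} and \ref{a:data} are in force. We set
\[
R=\sqrt{n_0}\sim m^{1/4}Q^{50},\qquad k=\lfloor m^{1/10}\rfloor,\qquad N_*=m^{1/2+1/40},\qquad\psi(z)=e^{-|z|_\Sigma^2/2}=\bE e^{\ri z\cdot x}.
\]
Note that $d\le2Q$, $C^{d_1}=m^{o(1)}$ and $Q^{10^4}\le m^{1/100}$. As in Lemma \ref{l:crude}, $\|\bar\delta_1\|_\infty\prec m^{-1/2}$, and in fact the initial weights \eqref{e:b} satisfy $|b_j|\le\ln m$. For a standard Gaussian $\xi\in\bR^{d_1}$, any $v\in\bR^{d_1}$ and any $t>0$,
\begin{equation}\label{e:ball}
\bE e^{-t|s\xi-v|^2/2}\le(ts^2)^{-d_1/2},\qquad \mathbb P\big(|s\xi-v|^2\le C\ln m\big)\le s^{-d_1}m^{o(1)}.
\end{equation}
The second bound follows from the first by Markov's inequality with small fixed $t$.

We condition on the forward pass as in \cite{Yang,HY}. Given a set $I$ of inputs, let $\cF$ be generated by the data, $W^{(1)}$, $a$ and the vectors $h_{\ell\al}$ with $\ell\le H$, $\al\in I$. Let $\Pi_\ell$ be the orthogonal projection on the span of $\{\phi_{\ell\al}\}_{\al\in I}$. For $2\le\ell\le H$ take independent copies $V'_\ell$ of $V_\ell$, and put $\tilde V_\ell=V_\ell\Pi_{\ell-1}^\perp+V_\ell'\Pi_{\ell-1}$. The forward pass sees $V_\ell$ only through $V_\ell\Pi_{\ell-1}$. Hence $\tilde V_\ell$ has the law of $V_\ell$, it is independent of $(\cF,(V_i)_{i\ne\ell})$, and
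\begin{equation}\label{e:cond}
V_\ell-\tilde V_\ell=(V_\ell-\tilde V_\ell)\Pi_{\ell-1}.
\end{equation}

For $m\times m$ matrices write $\langle Y,Z\rangle=\tr(Y^\top Z)/m$. We add a formal input index $0$ with $D_{\ell0}=\kappa_\ell I$, and define $B^\al_{\ell,i}=D_{\ell\al}V_\ell D_{\ell-1,\al}\cdots V_{i+1}D_{i\al}$ for $i\le\ell$. Then $\bar B_\ell=B^0_{\ell,1}$ and $\delta_{i\al}=(B_{H,i}^\al)^\top a/\sqrt m$, with $\delta_{i0}=\bar\delta_i$.

\begin{lemma}\label{l:trace}
For all $\al,\beta\in\{0,1,\dots,n\}$,
\[
\langle B^\al_{\ell,i},B^\beta_{\ell,i}\rangle=\prod_{j=i}^\ell\langle D_{j\al},D_{j\beta}\rangle+O_\prec(m^{-1}),\qquad\delta_{i\al}\cdot\delta_{i\beta}=\langle B^\al_{H,i},B^\beta_{H,i}\rangle+O_\prec(m^{-1/2}).
\]
\end{lemma}

\begin{proof}
Condition on the forward pass of these inputs. In $B_{\ell,i}=B_{\ell,i+1}V_{i+1}D_i$, replace $V_{i+1}$ by $\tilde V_{i+1}$. This is a bounded change of rank at most two, so it costs $O(1/m)$. By (F4) in $\tilde V_{i+1}$, the result is $\langle B^\al_{\ell,i+1},B^\beta_{\ell,i+1}\rangle\langle D_{i\al},D_{i\beta}\rangle+O_\prec(1/m)$. Iterating gives the first claim. The second is (F4) in $a$.
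\end{proof}

\begin{proposition}\label{p:init}
Let $\Phi=[\sin(w_j\cdot x_\al)]\in\bR^{m\times n}$. The following holds w.o.p.
\begin{enumerate}[{\rm (i)}]
\item If $n\le2n_0$, then $\|\Phi^\top\Phi/m-I/2\|=o(1)$, $\|K_0\|\prec1$ and $\la_{\min}(K_0)\ge c$.
\item $\|J_0\|\prec1/R$, and $\|\nu\sum_jz_je^{\ri w_j\cdot x}\|_n\lesssim|z|/R$ for all $z\in\bR^m$.
\item On $|w|\le m$, the functions $\bE_ne^{\ri w\cdot x}-\psi(w)$ and $\bE_n[f_0e^{\ri w\cdot x}]$ and their gradients are bounded by $m^{-1/5}$. Also $\|f_0\|_n\prec1$, and $\|z\cdot x\|_n\le2|z|_\Sigma$ and $\|(z\cdot x)^2\|_n\le2|z|_\Sigma^2$ for all $z\in\bR^d$.
\item For $i\ne j$, we have $|w_i''\pm w_j''|_\Sigma^2=2\tau^2+o(1)$ and $|w_j''\pm\omega''|^2_\Sigma=\tau^2+\gamma^2+o(1)$. Moreover $\sum_{j\ne i}\psi(w_i\pm w_j)\prec\sqrt m\,Q^{-103}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two claims of (iv) are Gaussian concentration in dimension $d_2$. So the second block contributes a factor $O(e^{-\tau^2})=O(Q^{-64})$ to $\psi(w_i\pm w_j)$. Given $w_i$, the factors from the first block are independent, lie in $[0,1]$, and have mean at most $s^{-d_1}$ by \eqref{e:ball}. Their sum is $\prec ms^{-d_1}=\sqrt m\,Q^{-39}$, which proves (iv).

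For (i), the same argument applied to the inputs gives
\[
\sum_{\beta\ne\al}e^{-|x_\al\pm x_\beta|^2/2}\prec ns^{-d_1}e^{-\tau^2}\lesssim Q^{-3}.
\]
The mean of $\sin(w\cdot x_\al)\sin(w\cdot x_\beta)$ over $w$ is $\frac12(e^{-|x_\al-x_\beta|^2/2}-e^{-|x_\al+x_\beta|^2/2})$. For cosines the two terms are added. Since $|x_\al|^2\ge\tau^2/2$, both mean matrices are $I/2+o(1)$ in norm. By (F2) with $\mu=n/m$, so are $\Phi^\top\Phi/m$ and the cosine matrix $[\langle D_{1\al},D_{1\beta}\rangle]$.

Let $M_\ell=\Gram(\phi_{\ell\al}/\sqrt m)$. Given the lower layers, $M_{\ell+1}$ has mean entries $e^{-((M_\ell)_{\al\al}+(M_\ell)_{\beta\beta})/2}\sinh((M_\ell)_{\al\beta})$. Expanding $\sinh$ and using (F1) and (F2), we get $\|M_\ell\|\lesssim1$ for all $\ell$. Next, $Z=[\delta_{1\al}]_{\al\le n}$ is a Gaussian matrix as a function of $a$. We have $\|\bE_aZZ^\top\|\lesssim n/m$. Also $\bE_aZ^\top Z=[\langle B^\al_{H,1},B^\beta_{H,1}\rangle]$ has norm $O(1)$, by Lemma \ref{l:trace}, (F1) and the bound on the cosine matrix. So $\|Z\|\prec1$ by (F3). Now
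\begin{equation}\label{e:K}
K_0=\Gram(\delta_{1\al})\circ\Gram(x_\al)+\sum_{\ell=1}^H\Gram(\delta_{\ell+1,\al})\circ M_\ell,
\end{equation}
and (F1) gives $\|K_0\|\prec1$. A centered Gaussian $h$ has $\bE\cos^2h\ge1/2$, so $|\delta_{2\al}|\ge c$ by Lemma \ref{l:trace}. The term $\ell=1$ in \eqref{e:K} then gives $\la_{\min}(K_0)\ge c$.

For (ii), split the sample into parts of size between $n_0$ and $2n_0$, and apply the bounds just proved to each part.

For (iii), at a fixed $w$ the first function and its partial derivatives are averages of independent centered variables of size $O_\prec(1)$. The second function and its partial derivatives are Gaussian in $a$ with variance $O_\prec(1/n_0)$, by the bound on $M_H$. A union bound over a net of $m^{O(d)}$ points bounds all of them by $O_\prec(\sqrt{d/n_0})$. Each $f_0(x_\al)$ is Gaussian in $a$ with variance at most one. The last two bounds hold because every second and fourth empirical moment of $\Sigma^{-1/2}x$ is within $O_\prec(n^{-1/2})$ of its mean.
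\end{proof}

Call a set $I$ of at most $k$ inputs \emph{generic} if $|\sum_{\al\in I}t_\al x_\al|^2\ge2\ln m$ for all integers $t_\al$ with $0<\sum|t_\al|\le4$. By \eqref{e:ball}, a given set fails to be generic with probability at most $k^4s^{-d_1}m^{o(1)}\le1/k$. We split the sample into consecutive groups of size $k$, the last possibly smaller. The groups are independent, so
\begin{equation}\label{e:frac}
\text{the fraction of inputs lying in groups that are not generic is }O_\prec(1/k).
\end{equation}
For scalars or vectors $X_\al$ we write $\|X_\al\|_I=(\sum_{\al\in I}|X_\al|^2)^{1/2}$. We call a family of vectors or matrices \emph{almost orthogonal} if its Gram matrix has norm $O(1)$. For matrices this refers to the inner product $\langle\cdot,\cdot\rangle$.

\begin{lemma}\label{l:generic}
Let $I$ be generic. For $\al,\beta\in I$, up to errors $O_\prec(m^{-1/2})$,
\begin{equation}\label{e:fwd}
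\frac{\phi_{\ell\al}\cdot\phi_{\ell\beta}}m=q_\ell\mathbf 1_{\al=\beta},\qquad\frac{\phi_{\ell\al}\cdot\bar B_\ell\phi_{1\beta}}m=c_\ell q_1\mathbf 1_{\al=\beta},\qquad\bar\delta_{\ell+1}\cdot\delta_{\ell+1,\al}=|\bar\delta_{\ell+1}|^2=\frac{c_H}{c_\ell}.
\end{equation}
The families $\{\phi_{\ell\al}/\sqrt m\}_\al$, $\{D_{1\al}\}_\al$ and $\{D_{1\al}\phi_{1\beta}/\sqrt m\}_{\al,\beta}$ are almost orthogonal. For $\ell\ge2$, so are $\{B^\al_{\ell,2}-B^0_{\ell,2}\}_\al$ and $\{\delta_{\ell\al}-\bar\delta_\ell\}_\al$.
\end{lemma}

\begin{proof}
All equalities in this proof hold up to $O_\prec(m^{-1/2})$. In the first layer, each inner product is an average of $m$ independent bounded terms. Each term is a combination of functions $\cos(w_j\cdot\sum t_\al x_\al)$ with $\sum|t_\al|\le4$, and such a function has mean at most $1/m$ unless $t=0$. This gives the first two relations in \eqref{e:fwd} for $\ell=1$. It also shows that $\langle D_{1\al},D_{1\beta}\rangle=0$ for $\al\ne\beta$, and that $D_{1\al}\phi_{1\beta}/\sqrt m$ is orthogonal to all other members of its family except possibly the one with $\al,\beta$ exchanged.

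For $\ell\ge2$, condition on the lower layers and average over the independent rows of $V_\ell$. For centered jointly Gaussian $(h,h')$ we have $\bE\cos h=e^{-\bE h^2/2}$ and $\bE[h'\sin h]=\bE[hh']\,\bE\cos h$. By induction we obtain the first two relations in \eqref{e:fwd}, and $\langle D_{\ell\al},D_{\ell\beta}\rangle=\kappa_\ell^2$ for distinct $\al,\beta\in I\cup\{0\}$. Lemma \ref{l:trace} now gives the third relation, and shows that the last two families have zero off-diagonal inner products. Each family has at most $k^2\le m^{1/5}$ members, so the errors do not affect almost orthogonality.
\end{proof}

The next lemma says that a small set of neurons sees the upper layers only through their averaged versions.

\begin{lemma}\label{l:sparse}
Let $I$ be generic and let $\tilde g_\al=g_{1\al}-\bar\delta_1$.
\begin{enumerate}[{\rm (i)}]
\item Uniformly in $z\in\bR^m$ and in $v_1,\dots,v_m\in\bR^d$ with $|v_j|\le m$,
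\[
\Big\|\sum_j\tilde g_{\al,j}z_je^{\ri v_j\cdot x_\al}\Big\|_I\prec\frac{\sqrt d\,\|z\|_1+k|z|}{\sqrt m}.
\]
\item Uniformly in unit vectors $z$ with at most $N_*$ nonzero entries, $\|z\cdot(\bar B_\ell^\top\phi_{\ell\al}-c_\ell\phi_{1\al})\|_I\prec\sqrt{N_*}$.
\end{enumerate}
Moreover, $\|\bar B_\ell^\top\phi_{\ell\al}\|_\infty\prec1$ for every training input.
\end{lemma}

\begin{proof}
(i) If $H=1$ then $\tilde g_\al=0$. Otherwise $\tilde g_\al=V_2^\top(\delta_{2\al}-\bar\delta_2)$. By \eqref{e:cond}, the vector $(V_2-\tilde V_2)^\top(\delta_{2\al}-\bar\delta_2)$ is the image of $a/\sqrt m$ under a bounded matrix of rank at most $k$ that is independent of $a$. Its norm is therefore $\prec\sqrt{k/m}$, and it contributes $O_\prec(k|z|/\sqrt m)$.

Condition on $\cF$ and $V_3,\dots,V_H$. The vectors $\xi_j=\sqrt m\,\big((\tilde V_2^\top(\delta_{2\al}-\bar\delta_2))_j\big)_{\al\in I}$ are independent centered Gaussians, with covariance of norm $O(1)$ by Lemma \ref{l:generic}. Fix a unit vector $e\in\bR^I$. By a net in $v$, the bound
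\[
\sup_{|v|\le m}\Big|\sum_\al e_\al\xi_{j\al}e^{\ri v\cdot x_\al}\Big|\le C\sqrt{d\ln m}
\]
fails for a given $j$ with probability at most $m^{-2}$. So it fails for more than $k$ indices with probability at most $m^{-k}$. We take a union bound over a $1/2$-net of at most $5^k$ vectors $e$. For each such $e$, the indices where the bound holds contribute $O_\prec(\sqrt d\|z\|_1/\sqrt m)$. The others contribute $O_\prec(k|z|/\sqrt m)$, because $|\xi_j|\prec\sqrt k$.

(ii) The case $\ell=1$ is trivial. For $\ell\ge2$ we have $\bar B_\ell^\top\phi_{\ell\al}=V_2^\top\zeta_\al$ with $\zeta_\al=(B^0_{\ell,2})^\top\phi_{\ell\al}$. The family $\{\zeta_\al/\sqrt m\}$ is almost orthogonal and independent of $\tilde V_2$. So the matrix $[\tilde V_2^\top\zeta_\al]_{\al\in I}$ has independent Gaussian rows with bounded covariance. By a union bound, every submatrix with at most $N_*$ rows has norm $\prec\sqrt{N_*}$. The remainder $(V_2-\tilde V_2)^\top\zeta_\al-c_\ell\phi_{1\al}$ lies in the span of the $\phi_{1\beta}$. Its inner product with $\phi_{1\beta}$ is
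\[
\phi_{\ell\al}\cdot\bar B_\ell\phi_{1\beta}-c_\ell\,\phi_{1\al}\cdot\phi_{1\beta}-\zeta_\al\cdot\tilde V_2\phi_{1\beta}\prec\sqrt m
\]
by \eqref{e:fwd}. Since $\Gram(\phi_{1\beta})=m(I/2+o(1))$, the remainder has norm $\prec\sqrt k$. It contributes $O_\prec(k)$, which proves (ii).

For the last claim, condition on the single input $x_\al$. The entries of $\tilde V_2^\top\zeta_\al$ are $O_\prec(1)$. The vector $(V_2-\tilde V_2)^\top\zeta_\al$ is a multiple of $\phi_{1\al}$ with norm $O(\sqrt m)$, and $|\phi_{1\al}|\gtrsim\sqrt m$.
\end{proof}

\section{A Priori Estimates}\label{s:prior}

This section proves the reduction to a two-layer network. Its probabilistic input is the following bound, whose failure probability is small enough to allow a union bound over the whole ball $|\Delta\theta|\le R$.

\begin{lemma}\label{l:matrix}
Let $V$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. Let $e\in\bR^I$ be a unit vector, with $|I|\le k$. Let $Y_\al,Z_\al,Z'_\al$ be deterministic matrices of norm $O(1)$, with $\{Z_\al\}$ and $\{Z_\al'\}$ almost orthogonal. Each of the following holds with probability at least $1-e^{-cm/k}$.
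\begin{enumerate}[{\rm (i)}]
\item If $\{Y_\al\}$ is almost orthogonal, then $\|\sum e_\al Y_\al VZ_\al\|\le\ln m$.
\item If $|\tr Y_\al|\le m/k$ for all $\al$, then $\|\sum e_\al Z_\al'V^\top Y_\al VZ_\al\|\le\ln m$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the set $\{\|V\|\le3\}$, which has probability $1-e^{-cm}$, both norms are $O(\sqrt k)$-Lipschitz functions of $V$ for the Frobenius norm. By Gaussian concentration for their Lipschitz extensions, it suffices to bound their means by $O(\sqrt{\ln m})$.

The matrix $X$ in (i) satisfies $\bE XX^\top=\sum e_\al e_\beta\langle Z_\al,Z_\beta\rangle Y_\al Y_\beta^\top$. Its norm is at most $\|\Gram(Z_\al)\|\max\|Y_\al\|^2\lesssim1$. The same holds for $\bE X^\top X$, so (F3) applies.

For (ii), let $q(V,V')=\sum e_\al Z'_\al V^\top Y_\al V'Z_\al$, where $V'$ is an independent copy of $V$. The trace condition gives $\|\bE q(V,V)\|\lesssim1$. The matrices $V_\pm=(V\pm V')/\sqrt2$ are independent, and
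\[
q(V,V)-q(V',V')=q(V_+,V_-)+q(V_-,V_+).
\]
By Jensen's inequality, $\bE\|q(V,V)-\bE q(V,V)\|\le2\bE\|q(V,V')\|$. By (F4), the family $\{Y_\al V'Z_\al\}$ has Gram entries $\langle Y_\al,Y_\beta\rangle\langle Z_\al,Z_\beta\rangle+O_\prec(1/m)$. By (F1) it is almost orthogonal w.o.p. We apply the bound from (i) conditionally on $V'$; the exceptional event contributes $o(1)$ by the Cauchy--Schwarz inequality.
\end{proof}

For a set $A$ of neurons, define the convex region
\[
\cR_A=\big\{\theta:\ |\Delta\theta|\le R,\ \ |\Delta b_j|+|\Delta w_j|\le m^{-1/100}\text{ for all }j\notin A\big\}.
\]

\begin{proposition}[Reduction to two layers]\label{p:red}
With overwhelming probability, for every $A$ with $|A|\le N_*$ there is a linear map $\cL_A$ such that
\begin{equation}\label{e:red}
J_\theta=G_A'(\vartheta)\Psi_A+\cL_A+E_\theta,\qquad\cL_A\Psi_A^*=0,\qquad\|E_\theta\|\le m^{-1/4}Q^{-1000}
\end{equation}
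for all $\theta\in\cR_A$. Uniformly in $A$, we have $\|\cL_A\|+\|G'_A(\vartheta_0)\|\prec1/R$ and $\|\Psi_A\Psi_A^*-I\|\le m^{-1/5}$.
\end{proposition}

\begin{proof}
The bound on $G_A'(\vartheta_0)$ follows from (F1), the sine and cosine bounds in Proposition \ref{p:init}(ii), and $|b_j|\prec1$. The matrix $\Psi_A\Psi_A^*$ is block diagonal. It is the identity on the $w$ coordinates. On the $b$ coordinates it is the restriction to $A$ of $(Hc_H)^{-1}\sum_\ell|\bar\delta_{\ell+1}|^2\bar B_\ell^\top\bar B_\ell$. For a fixed unit vector $z$, the quantity $|\bar B_\ell z|^2/c_\ell$ is a product of independent $\chi^2_m/m$ variables. A union bound over nets of sparse vectors shows that it is $1+O_\prec(\sqrt{N_*/m})$ for all unit $z$ with at most $N_*$ nonzero entries. With \eqref{e:fwd}, this bounds $\Psi_A\Psi_A^*-I$.

In Steps 1 and 2 we fix a generic group $I$, and $\theta,\theta'$ range over the ball of radius $R$.

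\emph{Step 1: two uniform bounds.} For $2\le\ell\le H$ let $P^\theta_{\ell\al}=V_\ell D^\theta_{\ell-1,\al}\cdots V_3D^\theta_{2\al}$, with $P^\theta_{2\al}$ the identity. We claim that uniformly in $\theta,\theta'$ and unit vectors $v,v'$,
\begin{gather}
\big\|v^\top(D^\theta_{\ell\al}P^\theta_{\ell\al}-B^0_{\ell,2})\tilde V_2D^\theta_{1\al}v'\big\|_I\prec1,\label{e:u1}\\
\big\|(P^{\theta'}_{\ell\al}\tilde V_2D^{\theta'}_{1\al}v)^\top\diag\big(\sqrt m\,g_{\ell\al}\circ\sin h^{\theta'}_{\ell\al}\big)P^\theta_{\ell\al}\tilde V_2D^\theta_{1\al}v'\big\|_I\prec1.\label{e:u2}
\end{gather}
The parameters enter only through the $O(k)$ diagonal matrices $\diag\cos h$ and $\diag\sin h$. By \eqref{e:crude}, each is within Frobenius distance $m^{0.26}$ of its initial value, and the initial value is $\cF$-measurable. Round the entries of each difference towards zero to multiples of $1/k$. This changes \eqref{e:u1} and \eqref{e:u2} by $O_\prec(k^{-1/2})$, and leaves at most $k^2m^{0.52}$ nonzero entries in each difference. The rounded collections therefore belong to an $\cF$-measurable list of size $\exp(O(k^3m^{0.52}\ln m))=\exp(o(m/k))$.

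We check the hypotheses of Lemma \ref{l:matrix} for each member of this list. At the initial values, the required families are almost orthogonal by Lemma \ref{l:generic}. The matrix between $\tilde V_2^\top$ and $\tilde V_2$ in \eqref{e:u2} has norm $O(\ln m)$, and we divide it by $\ln m$. At the initial values its trace is a linear form in $a$ whose coefficient vector has norm $O(\sqrt m)$, so the trace is $O_\prec(\sqrt m)$. Passing to a member of the list changes every normalized trace and inner product by $O(m^{0.26-0.5})=o(1/k)$. So the hypotheses hold. Apply Lemma \ref{l:matrix} to $\tilde V_2$, conditionally on $\cF$ and $V_3,\dots,V_H$. A union bound over the list and a $1/2$-net of vectors $e$ proves the claim.

\emph{Step 2: removing the upper layers.} Let $|u|=1$. If all $m$ neurons are kept in \eqref{e:G}, then
\begin{equation}\label{e:model}
(G'(\vartheta)-G'(\vartheta_0))\Psi u=\bar\delta_1^\top\Delta D_1\dot h_1+\sum_{\ell=1}^H\bar\delta_{\ell+1}^\top\Big[\Delta V_{\ell+1}\bar B_\ell\dot\phi_1+\frac{U_{\ell+1}}{\sqrt m}\bar B_\ell\Delta\phi_1\Big].
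\end{equation}
We show that \eqref{e:id} and \eqref{e:model} differ by $O_\prec(d^3R/\sqrt m)$ in $\|\cdot\|_I$. We will often write $\dot\phi_{1\al}=\sum_{i\le d}x_{\al,i}D^\theta_{1\al}u^i$, where $u^i$ are the columns of $U_1$, and bound the $d$ terms separately.

First, for $2\le\ell\le H$,
\begin{equation}\label{e:happrox}
\|\dot h_{\ell\al}-P^\theta_{\ell\al}\tilde V_2\dot\phi_{1\al}\|_I\prec d.
\end{equation}
Indeed, by \eqref{e:hdot} there are three kinds of error. The terms $\Delta V\dot\phi$ contribute $O_\prec(\sqrt kR/\sqrt m)=o(1)$. The terms $U\phi^\theta_\al/\sqrt m$ contribute $O(1)$, since $\|U\|_{\rm F}\le1$, the family $\{\phi_{\ell\al}/\sqrt m\}$ is almost orthogonal, and $|\Delta\phi_{\ell\al}|\prec R$. Replacing $V_2$ by $\tilde V_2$ costs $O_\prec(d)$ by \eqref{e:cond}, because
\[
\sum_\al|\Pi_1D^\theta_{1\al}u^i|^2\lesssim\frac1m\sum_{\al,\beta}(u^i\cdot D^\theta_{1\al}\phi_{1\beta})^2\lesssim1 .
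\]
The last bound uses Lemma \ref{l:generic} and $|\Delta D_{1\al}\phi_{1\beta}|\prec R$.

We now go through the terms of \eqref{e:id}. Let $\theta(t)=\theta_0+t\Delta\theta$.

(a) The first term for $\ell=1$ differs from the first term of \eqref{e:model} by
\[
\sum_j\tilde g_{\al,j}\big(\cos(w_j^\theta\cdot x_\al)-\cos(w_j\cdot x_\al)\big)\,u_j\cdot x_\al,
\]
where $u_j$ are the rows of $U_1$. For the at most $R^2$ indices with $|\Delta w_j|>1$, treat the two cosines separately. For the others, write the difference as $-\int_0^1(\Delta w_j\cdot x_\al)\sin(w_j^{\theta(t)}\cdot x_\al)\rd t$. After expanding in the coordinates of $x_\al$, we have $O(d^2)$ sums as in Lemma \ref{l:sparse}(i), each with $\|z\|_1\le R$ and $|z|\le1$. Their total is $O_\prec(d^3R/\sqrt m)$.

(b) The first term for $\ell\ge2$ equals $-\int_0^1(\del_th_\ell^{\theta(t)})^\top\diag(g_\ell\circ\sin h_\ell^{\theta(t)})\,\dot h_\ell\rd t$. Apply \eqref{e:happrox} to both derivatives. Since $\|g_\ell\|_\infty\prec m^{-1/2}$, this costs $O_\prec(dR/\sqrt m)$. What remains is $O_\prec(d^2R/\sqrt m)$ by \eqref{e:u2}.

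(c) In the second term, replacing $\delta_{\ell+1,\al}$ by $\bar\delta_{\ell+1}$ costs $O_\prec(R/\sqrt m)$. This is because the differences are almost orthogonal and $\|\Delta V_{\ell+1}\|_{\rm F}\le R/\sqrt m$. The vector $\Delta V_{\ell+1}^\top\bar\delta_{\ell+1}$ does not depend on $\al$ and has norm $O(R/\sqrt m)$. For $\ell\ge2$, \eqref{e:happrox} shows that $\dot\phi_{\ell\al}-\bar B_\ell\dot\phi_{1\al}$ equals $(D^\theta_{\ell\al}P^\theta_{\ell\al}-B^0_{\ell,2})\tilde V_2\dot\phi_{1\al}$ up to $O_\prec(d)$ in $\|\cdot\|_I$. By \eqref{e:u1}, replacing $\dot\phi_\ell$ by $\bar B_\ell\dot\phi_1$ costs $O_\prec(dR/\sqrt m)$.

(d) In the third term write $\Delta\phi_\ell=\int_0^1\del_t\phi_\ell^{\theta(t)}\rd t$, and repeat (c) with the roles of $u$ and $\Delta\theta$ exchanged.

This proves the claim for a generic group. At any training input, both \eqref{e:id} and \eqref{e:model} are $O_\prec(R/\sqrt m)$. Summing over the groups and using \eqref{e:frac}, their difference in $\|\cdot\|_n$ is
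\begin{equation}\label{e:err1}
O_\prec\big(d^3R/\sqrt{mk}\big)=O_\prec\big(m^{-1/4-1/20}Q^{53}\big).
\end{equation}

\emph{Step 3: removing the neurons outside $A$.} Let $\theta\in\cR_A$. These neurons contribute to \eqref{e:model} the sum
\[
\nu\sum_{j\notin A}\Big[\dot b_j\big(\sin(w_j^\theta\cdot x)-\sin(w_j\cdot x)\big)+\big(b_j^\theta\cos(w_j^\theta\cdot x)-b_j\cos(w_j\cdot x)\big)\,u_j\cdot x\Big].
\]
Here $|\dot b|\lesssim1$ and $|\Delta b|\lesssim R$. Expand to first order in $(\Delta b_j,\Delta w_j)$. The linear part consists of $O(d^2)$ sine or cosine sums as in Proposition \ref{p:init}(ii), with $|z|\prec m^{-1/100}$, multiplied by coordinates of $x$. The remainder is pointwise
\[
\prec\nu\sum_{j\notin A}(|\Delta b_j|+|\Delta w_j|)^2(|\dot b_j|+|u_j|)\lesssim m^{-1/100}R/\sqrt m.
\]
So the whole sum is $O_\prec(m^{-1/4-1/100}Q^{50})$ in $\|\cdot\|_n$. Put $\cL'=J_0-G_A'(\vartheta_0)\Psi_A$, so that $\|\cL'\|\prec1/R$. With \eqref{e:err1} we have shown
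\[
\|J_\theta-G_A'(\vartheta)\Psi_A-\cL'\|\prec m^{-1/4-1/100}Q^{50}.
\]

\emph{Step 4: orthogonality.} We bound $\cL'\Psi_A^*$ on the two kinds of coordinates. On a unit vector $(u_j)_{j\in A}$ of $w$ coordinates, its value at $x_\al$ is $\sum_{j\in A}\tilde g_{\al,j}\cos(w_j\cdot x_\al)\,u_j\cdot x_\al$. On a unit vector $z$ of $b$ coordinates,
\[
(J_0\Psi_A^*z)(x_\al)=\frac1{\nu m}\sum_{\ell=1}^H(\bar\delta_{\ell+1}\cdot\delta_{\ell+1,\al})\;z\cdot\bar B_\ell^\top\phi_{\ell\al},
\]
while $\|G_A'(\vartheta_0)\Psi_A\Psi_A^*z-\nu z\cdot\phi_1\|_n\prec m^{-1/5}/R$. Recall that $Hc_H/(\nu m)=\nu$. By Lemma \ref{l:sparse} and \eqref{e:fwd}, the first value and the difference $J_0\Psi_A^*z-\nu z\cdot\phi_1$ are both $O_\prec(d^2\sqrt{N_*/m})$ in $\|\cdot\|_I$ for generic $I$. At any training input both are $O_\prec(\sqrt{N_*/m})$. By \eqref{e:frac},
\[
\|\cL'\Psi_A^*\|\prec d^2\sqrt{N_*/(mk)}\lesssim m^{-1/4-3/80}Q^2.
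\]
Let $\cL_A$ be $\cL'$ composed with the orthogonal projection on the kernel of $\Psi_A$. All errors found above are much smaller than $m^{-1/4}Q^{-1000}$, and \eqref{e:red} follows.
\end{proof}

The reduction gives generalization throughout the ball. We also need the NTK to stay nondegenerate there.

\begin{proposition}\label{p:gen}
Uniformly in $|\Delta\theta|\le R$,
\[
\|F_\theta-y\|_P\prec\|F_\theta-y\|_n+\frac{|\Delta\theta|}R+Q^{-100},\qquad\langle F_\theta-y,f_0\rangle_n\prec\frac{|\Delta\theta|}R+Q^{-100}.
\]
If $n\le2n_0$, then w.o.p.\ $\la_{\min}(K_\theta)\ge c$ for all such $\theta$.
\end{proposition}

\begin{proof}
Let $A$ be the set of $j$ with $|\Delta b_j|+|\Delta w_j|>m^{-1/100}$. Then $|A|\le CR^2m^{1/50}\le N_*$ and $\theta\in\cR_A$. Integrating \eqref{e:red} from $\theta_0$ to $\theta$ gives
\begin{equation}\label{e:fun}
\|F_\theta-G_A(\vartheta)+G_A(\vartheta_0)\|_n\prec|\Delta\theta|/R.
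\end{equation}
The function in \eqref{e:fun} depends on $\theta$ and $\theta_0$ but not on the sample, and it is bounded by a power of $m$. By Fubini's theorem, for $\theta_0$ in an event of overwhelming probability, \eqref{e:fun} holds for all $\theta$ w.o.p.\ over the sample. Averaging its square over the sample shows that \eqref{e:fun} also holds in $\|\cdot\|_P$, up to an additive $1/m$.

The function $G_A(\vartheta)-G_A(\vartheta_0)-y$ is a combination of sines whose absolute coefficients sum to $O_\prec(\nu N_*)=O_\prec(m^{1/40})$. By Proposition \ref{p:init}(iii), its two squared norms differ by $O_\prec(m^{1/20-1/5})$, and its empirical inner product with $f_0$ is $O_\prec(m^{1/40-1/5})$. This proves the first two claims.

Now let $n\le2n_0$. By Gershgorin's theorem and Proposition \ref{p:init}(iii),(iv), the rows of $\Phi/\sqrt m$ indexed by $A$ form a matrix of squared norm
\[
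\prec\frac nm\big(1+\sqrt m\,Q^{-103}+N_*m^{-1/5}\big)\lesssim Q^{-3}.
\]
So the other rows have smallest singular value at least $1/2$. Expand their change to first order in $\Delta w_j$. The linear part has operator norm $\prec dm^{-1/100}$, and the remainder has Frobenius norm $\prec\sqrt{n/m}\,Rm^{-1/100}$. Both are $o(1)$, so $\la_{\min}(M_1^\theta)\ge1/5$. If $H=1$ then $\delta_2^\theta=1$. If $H\ge2$, then by \eqref{e:crude},
\[
|\delta^\theta_{2\al}|\ge|\nabla_{W^{(2)}}f(x_\al,\theta)|\ge|\delta_{2\al}|\,|\phi_{1\al}|/\sqrt m-o(1)\ge c.
\]
Formula \eqref{e:K} at $\theta$ and (F1) finish the proof.
\end{proof}

\section{Proof of Theorem \ref{t:learn}}\label{s:dyn}

In this section a dot is a time derivative, and $b_j,w_j$ are the values at time $t$.

\subsection*{Step 1: the reduced equations}

Define two sets of neurons by their initial values:
\[
S=\Big\{j:\min_\pm|w_j'(0)\pm\omega'|_\Sigma\le12\sqrt{\ln m}\Big\},\qquad S_0=\big\{j:|w_j'(0)-\omega'|^2_\Sigma\le d_1,\ b_j(0)\ge1\big\}\subset S.
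\]
The cube of side $2/s$ around $\omega'$ has Gaussian measure $s^{-d_1}m^{-o(1)}$. The vector $b(0)=V_2^\top\bar\delta_2/\nu$ is independent of $W^{(1)}$, and given $\bar\delta_2$ its entries are independent centered Gaussians with variance of order one. Together with \eqref{e:ball}, this gives
\begin{equation}\label{e:S}
\sqrt m\,Q^{-39}\prec|S_0|\le|S|\prec\sqrt m\,Q^{-39}.
\end{equation}

The loss decreases, so $\|r_t\|_n\prec1$ and $\int_0^T|\dot\theta|^2\le L(\theta_0)\prec1$. Hence
\begin{equation}\label{e:length}
\int_0^T|\dot\theta|\rd t\prec\sqrt T\lesssim RQ^{-30},\qquad\sum_j\Big(\int_0^T(|\dot b_j|+|\dot w_j|)\rd t\Big)^2\prec T.
\end{equation}
Let $A$ consist of $S$ and all $j$ for which the inner integral exceeds $m^{-1/100}$. Then $|A|\le N_*$, and $\theta_t\in\cR_A$ for $t\le T$. The set $A$ depends on the trajectory, which is allowed because Proposition \ref{p:red} holds for all $A$ at once.

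Insert \eqref{e:red} into $\dot\theta=-J_\theta^*r$. Since $\Psi_A\cL_A^*=0$ and $\|G_A'\|\prec\nu\sqrt{N_*}$, we obtain
\begin{equation}\label{e:reduced}
\dot\vartheta=-G_A'(\vartheta)^*r+\eta,\qquad|\eta|\prec m^{-1/4}Q^{-1000}.
\end{equation}
Also $\cL_A\dot\theta=-\cL_A(\cL_A+E_\theta)^*r$ has norm $\prec1/n_0$, and $T/n_0\le Q^{-60}$. The integral of $E_\theta\dot\theta$ is smaller still, by \eqref{e:length}. Therefore
\begin{equation}\label{e:output}
\|F_t-G_A(\vartheta_t)+G_A(\vartheta_0)\|_n\prec Q^{-60},\qquad t\le T.
\end{equation}

Call $j\in A$ \emph{bad} if $\int_0^T|\eta_j|\rd t>Q^{-300}$. By \eqref{e:reduced}, the number of bad neurons is $N_{\rm bad}\prec\sqrt m\,Q^{-1320}$. At all times up to $T$,
\begin{equation}\label{e:bad}
\nu\sum_{j\text{ bad}}|b_j|\prec\nu\big(N_{\rm bad}+R\sqrt{N_{\rm bad}}\big)\prec Q^{-600}.
\end{equation}
Let $A'$ be the set of neurons in $A\setminus S$ that are not bad. From now on we delete the bad neurons from $S$ and $S_0$, which does not affect \eqref{e:S}. For $j\in S\cup A'$, equation \eqref{e:reduced} gives $|b_j|\prec\nu T\lesssim Q^{40}$. The function $G_A$ is invariant under $(b_j,w_j)\mapsto(-b_j,-w_j)$. So for $j\in S$ we may assume that $z_j=w_j-\omega$ satisfies $|z_j'(0)|_\Sigma\le12\sqrt{\ln m}$.

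\subsection*{Step 2: the bootstrap}

Set $\beta_1=Q^{1/4}$ and $\beta_2=Q^{1/2}\ln m$. A neuron $j\in S$ is \emph{waiting} until $b_j$ first reaches $\beta_1$. It is then \emph{travelling} until the first time $t_j$ at which $b_j=\beta_2$, and from then on it has \emph{arrived}. Let $\cW_t=\{j\in S:t_j\le t\}$, and define
\[
\rho_t=1-\nu\sum_{j\in\cW_t}b_j,\qquad v_t=F_t-(1-\rho_t)y,\qquad\text{so that}\qquad r_t=-\rho_ty+v_t+\chi f_0.
\]
Thus $\rho_t$ is the fraction of the target not yet fitted, and $v_t$ is everything else the network has produced. The function $\rho$ is right-continuous, and $|\rho_t|\prec Q$. Let $T_*$ be the largest time in $[0,T]$ such that
\begin{equation}\label{e:boot}
\rho_t>Q^{-1/2}\quad\text{and}\quad\int_0^t\|v\|_n^2<\sqrt m\,Q^{-42}\qquad\text{for all }t<T_*.
\end{equation}
In Steps 3--5 all times are less than $T_*$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:vint}
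\nu\int_0^{T_*}\|v\|_n\lesssim Q^{-1}.
\end{equation}
We have $\bE[y\sin(w\cdot x)]=\frac12(\psi(w-\omega)-\psi(w+\omega))=:\Gamma(w)$. By Proposition \ref{p:init}(iii), for $j\in S\cup A'$ the equations \eqref{e:reduced} become
\begin{equation}\label{e:neuron}
\begin{aligned}
\dot b_j&=\nu\rho\,\Gamma(w_j)-\nu\langle v,\sin(w_j\cdot x)\rangle_n+\tilde\eta_j,\\
\dot w_j&=\nu\rho\,b_j\nabla\Gamma(w_j)-\nu b_j\langle v,x\cos(w_j\cdot x)\rangle_n+\tilde\eta'_j,
\end{aligned}
\qquad\int_0^{T_*}(|\tilde\eta_j|+|\tilde\eta_j'|)\lesssim Q^{-300}.
\end{equation}
Whenever one of the two terms of $\Gamma$ is at most $m^{-50}$, we absorb it and its gradient into $\tilde\eta_j$ and $\tilde\eta_j'$.

\subsection*{Step 3: the path of one neuron}

\begin{lemma}\label{l:neuron}
The following holds for every $j\in S$, up to time $T_*$.
\begin{enumerate}[{\rm (i)}]
\item While $j$ is waiting, $|w_j''-w_j''(0)|_\Sigma\prec Q^{-1/2}$.
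\item The time that $j$ spends travelling is $O_\prec(\sqrt m\,Q^{34})$. If $j\in S_0$, then $\min(t_j,T_*)\prec\sqrt m\,Q^{34}$.
\item If $t_j<T_*$, then $|z_j(t_j)|^2\prec Q^{-41}$. After $t_j$ we have $b_j>0$ and $|z_j|^2\prec Q^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$ from $b_j$ and $z_j$, and first consider $t\le t_j$. As long as $|z'|_\Sigma\le13\sqrt{\ln m}$, the term $\psi(w+\omega)$ is negligible, because $|2\omega'|_\Sigma=2s\gg\sqrt{\ln m}$. Put $\Theta(t)=\frac\nu2\int_0^t\rho\,b\,\psi(z)$. By \eqref{e:vint} and \eqref{e:neuron},
\begin{equation}\label{e:ode}
\dot b=\frac{\nu\rho}2\psi(z)+\xi,\qquad\dot z=-\dot\Theta\,\Sigma z+\zeta,\qquad\int|\xi|\lesssim Q^{-1},\qquad\int|\zeta|\prec Q^{-1/2}.
\end{equation}
Here the first equation shows that $b$ never decreases by more than $O(Q^{-1})$. Hence $|b|\le\beta_2$, which gives the bound on $\zeta$. When $|z'|_\Sigma\ge12\sqrt{\ln m}$ the drift is negligible, and $\zeta$ alone cannot carry $|z'|_\Sigma$ to $13\sqrt{\ln m}$. So \eqref{e:ode} holds up to $t_j$.

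Multiplying the first equation by $b$ gives, for $t_1\le t_2$,
\begin{equation}\label{e:theta}
\Theta(t_2)-\Theta(t_1)=\tfrac12\big(b(t_2)^2-b(t_1)^2\big)+o(1)\ge-(\ln m)^2,
\end{equation}
where we used $|b(0)|\le\ln m$. Let $\la=\tau^2/d_2\prec Q^{-1}$. Duhamel's formula in the second block gives
\begin{equation}\label{e:second}
z''(t)=e^{-\la\Theta(t)}z''(0)+O_\prec(Q^{-1/2}).
\end{equation}
While the neuron is waiting, $|\Theta|\lesssim Q^{1/2}$, and (i) follows. At all times up to $t_j$, \eqref{e:theta}, \eqref{e:second} and Proposition \ref{p:init}(iv) give $|z''|_\Sigma^2\le\tau^2+\gamma^2+o(1)$. That is,
\begin{equation}\label{e:guide}
\psi(z)\gtrsim Q^{-33}e^{-|z'|_\Sigma^2/2}.
\end{equation}

Once $b$ has reached $\beta_1/2$ it stays positive, so $\Theta$ increases. By the time $b$ reaches $\beta_1$, $\Theta$ has gained at least $\beta_1^2/4$. Duhamel's formula in the first block then shows that $|z'|\prec Q^{-1/2}$ while the neuron travels. By \eqref{e:boot} and \eqref{e:guide}, the drift of $b$ is then at least $c\nu Q^{-67/2}$. So travelling lasts at most $C\beta_2Q^{67/2}/\nu\prec\sqrt m\,Q^{34}$. If $j\in S_0$, then $b$ is positive from the start, so $|z'|_\Sigma^2\le d_1+1$ throughout. Since $e^{d_1}=m^{o(1)}$, the same bound applies from time $0$. This proves (ii).

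For (iii), let $t'$ be the first time at which $b=\beta_2/2$. By \eqref{e:theta}, both $\la\Theta(t')$ and $\la(\Theta(t_j)-\Theta(t'))$ exceed $(\ln m)^2$. In particular $|z(t')|\prec Q^{-1/2}$, by \eqref{e:second}. After $t'$, and as long as $|z|+|z|_\Sigma\le1$, the weight $b$ stays positive and $\dot\Theta\ge\nu\rho b/4$. By \eqref{e:neuron} and $\|z\cdot x\|_n\le2|z|_\Sigma$,
\[
\del_t|z|^2\le-2\dot\Theta|z|_\Sigma^2+4\nu b\|v\|_n|z|_\Sigma+2|\tilde\eta'|\le-\la\dot\Theta|z|^2+\frac{16\nu b}\rho\|v\|_n^2+2|\tilde\eta'|.
\]
By \eqref{e:boot}, $\nu\int\|v\|_n^2/\rho\lesssim Q^{-83/2}$. Therefore
\[
|z(t)|^2\lesssim e^{-\la(\Theta(t)-\Theta(t'))}|z(t')|^2+Q^{-83/2}\sup_{[t',t]}b+Q^{-300}.
\]
Since $b\prec Q^{40}$ and $|z|_\Sigma\le|z|\ln m$, the condition $|z|+|z|_\Sigma\le1$ persists up to $T_*$. We obtain (iii) by using $b\le\beta_2$ up to $t_j$, and $b\prec Q^{40}$ afterwards.
\end{proof}

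\subsection*{Step 4: neurons that have not arrived}

Split $v=v^{\rm in}+v^{\rm out}$, where
\[
v^{\rm in}=\nu\sum_{j\in\cW_t}b_j\big(\sin(w_j\cdot x)-y\big),\qquad v^{\rm out}=F_t-\nu\sum_{j\in\cW_t}b_j\sin(w_j\cdot x).
\]
We claim that
\begin{equation}\label{e:out}
\sup_{t<T_*}\|v^{\rm out}\|_n\prec Q^{-38},\qquad\int_0^{T_*}\|v^{\rm out}\|_n^2\prec\sqrt m\,Q^{-43}.
\end{equation}
By \eqref{e:output} and \eqref{e:bad}, up to an error $O_\prec(Q^{-60})$ there are three contributions to $v^{\rm out}$.

\emph{The change of $G_{A'}$.} For $j\in A'$, both terms of $\Gamma(w_j)$ are negligible as long as $|\Delta w_j|\le1/s$. By \eqref{e:vint} and \eqref{e:neuron} we then have $|\Delta b_j|+|\Delta w_j|\prec Q^{-1}$, so this condition persists. Let $X$ be the largest Euclidean norm of $(\Delta b_j,\Delta w_j)_{j\in A'}$ up to time $T_*$. Comparison with the initial Jacobian gives $\|G'_{A'}\|\prec1/R+\nu X$. By Proposition \ref{p:init}(iii), the terms $\rho y$ and $\chi f_0$ exert on these neurons a force of total norm $\prec Q\nu\sqrt{N_*}\,m^{-1/5}$, which is below the bound for $\eta$. So \eqref{e:reduced} and \eqref{e:vint} give
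\[
X\prec(1/R+\nu X)\sqrt m\,Q^{-1}+m^{1/4}Q^{-960}.
\]
Hence $X\prec m^{1/4}Q^{-51}$, and the change of $G_{A'}$ has norm $\prec X(1/R+\nu X)\prec Q^{-101}$.

\emph{The waiting neurons, and the initial value of $G_S$.} By Lemma \ref{l:neuron}(i) and Proposition \ref{p:init}(iii),(iv), the functions $\sin(w_j\cdot x)$ of two distinct waiting neurons have empirical inner product $O(Q^{-64})$. The waiting neurons therefore contribute a function of norm $\lesssim\nu\beta_1(|S|Q^{-32}+|S|^{1/2})\prec Q^{-70}$. The same bound holds for $G_S$ at time $0$, when all of $S$ is waiting.

\emph{The travelling neurons.} Their contribution is at most $\nu\beta_2$ times their number, and $\nu\beta_2|S|\prec Q^{-77/2}$. By Lemma \ref{l:neuron}(ii), the time integral of its square is $\prec(\nu\beta_2|S|)^2\sqrt m\,Q^{34}\prec\sqrt m\,Q^{-43}$.

Since $TQ^{-120}=\sqrt m\,Q^{-80}$, these bounds prove \eqref{e:out}.

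\subsection*{Step 5: closing the bootstrap}

The neurons that have arrived feed back into $v$. Bounding this feedback in absolute value would not close the argument, so we use its sign. Define
\[
\Xi=\nu\sum_{j\in\cW_t}b_j(z_j\cdot x)\cos(w_j\cdot x),\qquad\Lambda=\nu\sum_{j\in\cW_t}b_j|z_j|_\Sigma^2.
\]
The weights $\nu b_j$ with $j\in\cW_t$ are positive and sum to $1-\rho\le1$. By Lemma \ref{l:neuron}(iii), Taylor's formula and Proposition \ref{p:init}(iii),
\begin{equation}\label{e:in}
\Lambda\prec Q^{-3/2},\qquad\|v^{\rm in}\|_n\prec Q^{-3/4},\qquad\|v^{\rm in}-\Xi\|_n\le\Lambda.
\end{equation}
In particular $\Lambda\le\rho/4$, and $\langle v,\Xi\rangle_n\ge\frac12\|v\|_n^2-\|v^{\rm out}\|_n^2-\Lambda^2$. Now \eqref{e:neuron} gives
\[
\sum_{j\in\cW_t}z_j\cdot\dot z_j\le-\frac\rho4\Lambda-\langle v,\Xi\rangle_n+\sum_{j\in S}|\tilde\eta_j'|\le-\frac12\|v\|_n^2+\|v^{\rm out}\|_n^2+\sum_{j\in S}|\tilde\eta'_j|.
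\]
The time integral of the left side is at least $-\frac12\sum_{t_j<T_*}|z_j(t_j)|^2$. By Lemma \ref{l:neuron}(iii) and \eqref{e:out},
\[
\int_0^{T_*}\|v\|_n^2\prec|S|Q^{-41}+\sqrt m\,Q^{-43}+|S|Q^{-300}\prec\sqrt m\,Q^{-43}.
\]
So the second condition in \eqref{e:boot} still holds strictly at $T_*$.

\subsection*{Step 6: conclusion}

Suppose that $T_*=T$. By Lemma \ref{l:neuron}(ii), every $j\in S_0$ arrives before $T/2$. Afterwards the drift of $b_j$ is at least $\nu Q^{-1/2}/4$, so $b_j\gtrsim Q^{79/2}$ at time $3T/4$. By \eqref{e:S} this gives $\nu\sum_{j\in S_0}b_j\ge Q^{1/4}$, which contradicts $\rho>0$.

Hence $T_*<T$, and by right-continuity $\rho_{T_*}\le Q^{-1/2}$. The jumps of $\rho$ sum to at most $\nu\beta_2|S|\prec Q^{-38}$, so its left limit at $T_*$ is at most $2Q^{-1/2}$. By \eqref{e:out} and \eqref{e:in},
\[
\|F_{T_*}-y\|_n\lesssim Q^{-1/2}.
\]
We have $2L(\theta_t)=\|F_t-y\|_n^2+2\chi\langle F_t-y,f_0\rangle_n+\chi\|f_0\|_n^2$. For $t\le T$ the middle term is $O_\prec(Q^{-30})$, by \eqref{e:length} and Proposition \ref{p:gen}. Since the loss decreases, $\|F_T-y\|_n\lesssim Q^{-1/2}$. Proposition \ref{p:gen} now gives $\|F_T-y\|_P^2\prec Q^{-1}$. As $m^{-\eps/200}=Q^{-1/2}$, this proves (i).

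For (ii), let $\chi=0$ and $n\le2n_0$. While $|\Delta\theta_t|\le R$, we have $\la_{\min}(K_t)\ge c$ by Proposition \ref{p:gen}. Therefore
\begin{equation}\label{e:PL}
-\del_t\|r_t\|_n=\frac{|\dot\theta|^2}{\|r_t\|_n}\ge\sqrt{c/n}\,|\dot\theta|\ge\frac cn\|r_t\|_n.
\end{equation}
So the length of the path after time $T$ is at most $C\sqrt n\,\|r_T\|_n\lesssim RQ^{-1/2}$. With \eqref{e:length}, the trajectory never leaves the ball, it converges, and $|\Delta\theta_t|\lesssim RQ^{-1/2}$ for all $t$. The decay of the loss follows from \eqref{e:PL}. Proposition \ref{p:gen} gives $\|F_t-y\|_P^2\prec Q^{-1}$ uniformly in $t\ge T$. The bound on $\|K_0\|$ is Proposition \ref{p:init}(i). By \eqref{e:crude}, the entries of $K_t-K_0$ are $O_\prec(R/\sqrt m)$, which is less than $m^{-1/5}$. \qed

\section{Proof of Theorems \ref{t:lower} and \ref{t:wide}, and Corollaries \ref{c:nth} and \ref{c:sharp}}

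\begin{proof}[Proof of Theorem \ref{t:lower}]
Write $\omega''\cdot x''=\gamma\,u\cdot\xi$, where $\xi$ is standard Gaussian in $\bR^{d_2}$ and $u$ is uniform on the unit sphere. In terms of orthonormal Hermite polynomials $\mathsf h_l$,
\[
e^{\ri\omega\cdot x}=e^{\ri\omega'\cdot x'}\sum_{l\ge0}\ri^l\sqrt{\pi_l}\,\mathsf h_l(u\cdot\xi),\qquad\pi_l=e^{-\gamma^2}\frac{\gamma^{2l}}{l!}.
\]
Let $l_0=\lceil\ln Q\rceil$, and let $e_u$ be the part of this expansion with $l\ge l_0$. The other part has squared norm $\sum_{l<l_0}\pi_l\le Q^{-1/4}$, by the lower tail bound for a Poisson variable of mean $2\ln Q$.

Since $\bE\,\mathsf h_l(u\cdot\xi)\mathsf h_{l'}(u'\cdot\xi)=\mathbf 1_{l=l'}(u\cdot u')^l$, we have $|\langle e_u,e_{u'}\rangle_P|\le|u\cdot u'|^{l_0}$. So the operator $\bE_u[e_u\otimes e_u^*]$ has Hilbert--Schmidt norm at most
\[
\big(\bE(u\cdot u')^{2l_0}\big)^{1/2}\le(2l_0/d_2)^{l_0/2}\le Q^{-(\ln Q)/3}.
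\]
Let $\Pi$ be the orthogonal projection on $\cU$, extended to complex functions. Then $\bE_u\|\Pi e_u\|_P^2\le Q^{-(\ln Q)/3}\dim\cU\le Q^{-(\ln Q)/12}$. Since $y$ is the imaginary part of $e^{\ri\omega\cdot x}$, we get $\bE\|\Pi y\|_P^2\le3Q^{-1/4}$. The claim follows from Markov's inequality and $\|y\|_P^2=1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:nth}]
A kernel method with kernel $\mathcal K$ returns a function in the span of the $\mathcal K(\cdot,x_\al)$. For the truncated NTH, integrate \eqref{e:nth} from $j=p-1$ down to $j=1$. At every time the learned function lies in the span of the functions $K_0^{(j)}(\cdot,x_{\al_2},\dots,x_{\al_j})$ with $2\le j\le p$. A Taylor model lies in the span of the partial derivatives of $f$ at $\theta_0$ of order at most $p$. These spaces do not depend on the labels. Their dimensions are ${\rm poly}(m)$ in the first case and $m^{O(p)}$ in the others, so Theorem \ref{t:lower} applies when $c$ is small.
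\end{proof}

\begin{proof}[Proof of Theorem \ref{t:wide}]
By \eqref{e:crude}, if $|\Delta\theta|\prec\sqrt n$ then $\|J_\theta-J_0\|\prec\sqrt{n/m}$. This is smaller than $n^{-1/2}$ by a power of $m$, so $\la_{\min}(K_\theta)\ge c/2$. Since $\|r_0\|_n\prec1$, the inequality \eqref{e:PL} shows that the whole path has length $O_\prec(\sqrt n)$. The same holds for the flow $\theta^{\rm lin}_t$ of the linearized model, for which $F_t^{\rm lin}=\nabla f(\cdot,\theta_0)\cdot\Delta\theta_t^{\rm lin}$. After time $t_*=n(\ln m)^2$ both flows move by less than $1/m$, so it suffices to compare them for $t\le t_*$.

Let $u=\theta_t-\theta_t^{\rm lin}$, $M=J_0^*J_0$ and $\zeta=F_t-\nabla f(\cdot,\theta_0)\cdot\Delta\theta_t$. Then $\|\zeta\|_n\prec n/\sqrt m$ by \eqref{e:crude}, and
\[
\dot u=-Mu-J_0^*\zeta-(J_{\theta_t}-J_0)^*r_t.
\]
The spectral theorem gives $\|J_0e^{-tM}\|\lesssim t^{-1/2}$ and $\|J_0e^{-tM}J_0^*\|\prec(1+t)^{-1}$. By Duhamel's formula,
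\begin{equation}\label{e:ulin}
|u|\prec\sqrt{t_*}\,\frac n{\sqrt m}+t_*\sqrt{\frac nm}\prec\frac{n^{3/2}}{\sqrt m},\qquad\|J_0u\|_n\prec\frac n{\sqrt m}+\sqrt{t_*}\sqrt{\frac nm}\prec\frac n{\sqrt m}.
\end{equation}

It remains to pass to $\|\cdot\|_P$. Fix $\kappa>0$, and let $\mathcal G$ be the set of inputs at which \eqref{e:crude} holds with the factor $m^\kappa$. This set depends only on $\theta_0$. By Fubini's theorem, w.o.p.\ $P(\mathcal G^c)\le m^{-C}$ for any given $C$. The functions we compare are bounded by ${\rm poly}(m)(1+|x|)$, so $\mathcal G^c$ is negligible. On $\mathcal G$ we have $|\zeta|\prec m^\kappa n/\sqrt m$.

Let $\varphi=\mathbf 1_{\mathcal G}\nabla f(\cdot,\theta_0)$ and $\mu=m^{3\kappa}/n$. Applying (F2) to the vectors $(\bE\varphi\varphi^\top+\mu)^{-1/2}\varphi(x_\al)/\sqrt n$ gives, for all $u$,
\[
\|\varphi\cdot u\|_P^2\lesssim\|J_0u\|_n^2+\mu|u|^2.
\]
Since $F_t-F_t^{\rm lin}=\zeta+\varphi\cdot u$ on $\mathcal G$ and $\kappa$ is arbitrary, \eqref{e:ulin} proves the theorem.
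\end{proof}

\begin{proof}[Proof of Corollary \ref{c:sharp}]
Let $\cU$ be the span of the coordinates of $\nabla f(\cdot,\theta_0)$. It has polynomial dimension and is independent of $\omega$. By Theorem \ref{t:lower}, it suffices to show in both cases that $F_t$ is within $o(1)$ of $\cU$.

For (i), the proof of $\la_{\min}(K_0)\ge c$ in Proposition \ref{p:init} uses only that the width is polynomially larger than $n$. So it applies at width $m'$, and Theorem \ref{t:wide} gives $\|F_t-F_t^{\rm lin}\|_P=o(1)$ with $F_t^{\rm lin}\in\cU$.

For (ii), we have $|\Delta\theta_t|^2\le tL(\theta_0)\prec m^{1/2-\eps}$. As in the preceding proof, \eqref{e:crude} gives $\|F_t-\nabla f(\cdot,\theta_0)\cdot\Delta\theta_t\|_P\prec m^{-\eps}$.
\end{proof}

\end{document}
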